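# Zero Coefficients as Degrees of Freedom: Sharp Limits for Thresholding in Gaussian Regression with Unknown Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a feasible estimator in a Gaussian regression model with $k\le n$ regressors can reproduce the distribution of a component of the known-variance hard-, soft-, or adaptive soft-thresholding estimator. Pötscher and Schneider (2011) showed that inserting the usual variance estimator succeeds if $n\eta^2/(n-k)\to0$, where $\eta$ is the tuning parameter. We determine how far this condition can be relaxed, by any estimator, when at least $r$ coefficients at unknown positions are zero.

Let $k\to\infty$, let $r/k$ be bounded away from one, and let the correlation matrix of the least-squares estimator have eigenvalues between a positive constant and $k^{1-\kappa}$, $\kappa>0$. Then uniform reproduction is possible if and only if
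$$n\eta^2\big/\big(1+n-k+(r/k)^4\log^2k\big)\to0 .$$
Under the same assumptions we obtain the minimax rate for the error variance. For bounded $n-k$, the variance is uniformly consistently estimable exactly when $r\gg k/\sqrt{\log k}$. If moreover the design is orthogonal and $k/\sqrt{\log k}\lesssim r\ll k$, the variance can be located to within a factor $1+(2\pi+o(1))k^2/(r^2\log k)$, and $2\pi$ is best possible. An example shows that the lower bound on the eigenvalues cannot be dropped.

## 1 Introduction

We study the limits that an unknown error variance imposes on thresholding when there are few residual degrees of freedom. Distributions of thresholding estimators with known variance were obtained by Pötscher and Leeb (2009) and Pötscher and Schneider (2009). Pötscher and Schneider (2011), henceforth PS, let $k$ grow with $n$ and replace $\sigma^2$ by the usual estimator $\hat\sigma^2$; see Schneider (2016) for the associated confidence sets. PS prove that the replacement has asymptotically no effect on selection probabilities and distributions, uniformly in the parameters, provided
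$$n\eta_{i,n}^2/(n-k)\to0. \tag{1}$$
They also show that (1) cannot be weakened for their estimators, at least when the threshold tends to zero (Proposition 13, Theorem 30, and Remarks 14 and 32 of the arXiv version).

This leaves open whether other estimators can do without (1). Thresholding is used because some coefficients are thought to be zero, and each zero coefficient would add a degree of freedom if its position were known. The estimators in PS cannot profit from this, since the distribution of their $i$-th component depends on $\theta$ only through $\theta_i$. In the present paper we determine what zeros at unknown positions are worth.

The closest earlier results concern variance estimation from $k$ independent normal observations of which at most $s$ have nonzero mean. Comminges, Collier, Ndaoud and Tsybakov (2021) found the minimax rate when $s/k$ is below a small constant. Kotekal and Gao (2024) extended it to all $s<k/2$, even with an unknown null mean. The rate is $1/\log k$ when $s\asymp k$. Their upper bounds require a majority of zeros, and their lower bounds never exceed the order $1/\log k$. Logarithmic rates under other identifying conditions on the distribution of the means appear in Matias (2002), Butucea and Matias (2005), Cai and Jin (2010), and Kim and Sen (2026). [Roquain and Verzelen (2022) ask a related question, namely when the Benjamini–Hochberg procedure with known null distribution can be mimicked.] We allow the zeros to be a vanishing minority, leave the other coefficients arbitrary, and admit correlated designs.

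For a rough summary, let $X'X$ be diagonal, let $k\to\infty$, and let at least a fraction $p$ of the coefficients be zero, with $p$ bounded away from one. Our findings are as follows.

- The zeros are worth $p^4\log^2k$ degrees of freedom, up to constants. Adding this number to the denominator of (1) gives a condition that is necessary and sufficient over all estimators.
- With $n-k$ bounded, the variance can be estimated uniformly consistently if and only if $p\sqrt{\log k}\to\infty$. The known-variance estimator with the universal threshold $n\eta_{i,n}^2=2\log k$ can be reproduced if and only if $p(\log k)^{1/4}\to\infty$.
- With $n-k$ bounded, $p\to0$ and $p^2\log k$ bounded away from zero, the relative uncertainty about $\sigma^2$ is $(2\pi+o(1))/(p^2\log k)$. For large thresholds the same quantity gives the width of the zone in which no selection rule can decide.

The constant has a simple informal explanation. With $\sigma=1$, the data reveal the Fourier transform of the distribution of the standardized coefficients up to frequency $\sqrt{\log k}$. At that resolution an atom looks like mass spread over an interval of length $2\pi/\sqrt{\log k}$. An extra Gaussian component of variance $v$ caps the density at $(2\pi v)^{-1/2}$. It can therefore imitate an atom of mass $p$ only if $v\le2\pi/(p^2\log k)$.

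Section 2 sets up the model. Section 3 deals with the error variance and Section 4 with thresholding. The exact constant is given in Section 5 and the example of a nearly singular design in Section 6. Section 7 contains the proofs.

## 2 The Model and the Estimators

Let $Y=X\theta+u$, where $X$ is a nonstochastic $n\times k$ matrix of rank $k$ and $u\sim N(0,\sigma^2I_n)$. Put $m=n-k$; we allow $m=0$. Let $\xi_{j,n}^2=((X'X/n)^{-1})_{jj}$, let $\hat\theta_{LS}$ be the least-squares estimator, and define
$$Z_j=n^{1/2}\hat\theta_{LS,j}/\xi_{j,n},\qquad \mu_j=n^{1/2}\theta_j/\xi_{j,n},\qquad S=\|Y-X\hat\theta_{LS}\|^2 .$$
Then $Z\sim N(\mu,\sigma^2\Sigma)$ for a known correlation matrix $\Sigma$, and $S\sim\sigma^2\chi^2_m$ is independent of $Z$. The pair $(Z,S)$ is sufficient. For $m\ge1$ let $\hat\sigma^2=S/m$.

Fix a coordinate $i$ and a tuning parameter $\eta_{i,n}>0$, and write $e=e_n=n^{1/2}\eta_{i,n}$. The known-variance thresholding estimators are
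$$\hat\theta_i=n^{-1/2}\xi_{i,n}\,g_{e\sigma}(Z_i), \tag{2}$$
where $g_c(z)$ equals $z\mathbf 1(|z|>c)$ for hard-thresholding, $\operatorname{sign}(z)(|z|-c)_+$ for soft-thresholding, and $z(1-c^2/z^2)_+$ for adaptive soft-thresholding. All three vanish exactly when $|Z_i|\le e\sigma$. The feasible estimators of PS use $\hat\sigma$ in place of $\sigma$.

An *estimator* is a possibly randomized function of $Y$. A *selection rule* is a function $\psi(Y)\in[0,1]$, read as the probability of deleting the $i$-th variable. Both may depend on $X$, on $\eta_{i,n}$, and on the number $r=r_n$ in
$$\Theta(r)=\{\theta\in\mathbb R^k:\ \theta_j=0\text{ for at least }r\text{ indices }j\}.$$
We set
$$p=r/k,\qquad d=p^4(\log k)^2 .$$
"Uniformly" always refers to $\theta\in\Theta(r)$ and $0<\sigma<\infty$. Let $\Lambda$ be the largest eigenvalue of $\Sigma$.

**Assumption A.** We have $k\to\infty$, and there are constants $\lambda,\kappa>0$ and $0<\bar p<1$ such that $p\le\bar p$ and all eigenvalues of $\Sigma$ lie in $[\lambda,k^{1-\kappa}]$.

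The eigenvalue condition holds for large $k$ if $X'X$ is diagonal or has bounded condition number.

We write $\delta_x$ for pointmass at $x$, $\phi_\lambda$ for the $N(0,\lambda)$ density, $\phi=\phi_1$, and $h_L(x)=L/(\pi(L^2+x^2))$. Further, $\operatorname{sinc}x=(\sin x)/x$ and $\mathcal FD(\omega)=\int\exp(\mathrm i\omega x)D(dx)$.

## 3 Estimation of the Error Variance

### 3.1 A Finite-Sample Bound

Put $N=k/\Lambda$ and suppose $\log N\ge3$. Define
$$A^2=\log N-(\log N)^{1/2},\qquad\gamma=\exp\big(-(\log N)^{1/2}/4\big),$$
$$F(z)=\frac1A\int_{-A}^A\Big(1-\frac{|\omega|}A\Big)\exp(\omega^2/2)\cos(\omega z)\,d\omega,\qquad T(u)=\frac1k\sum_{j=1}^kF(Z_j/\sqrt u).$$
Our variance estimator is
$$\bar\sigma^2=\inf\Big\{u\Big(1+\frac{2\pi}{A^2(T(u)-\gamma)^2}\Big):\ u>0,\ T(u)>\gamma\Big\}. \tag{3}$$
The set is nonempty because $T(u)\to F(0)\ge1$ as $u\to\infty$. The estimator is scale equivariant and uses neither $r$ nor $S$.

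The statistic $T(\sigma^2)$ is the Fourier estimator of the proportion of zero means due to Jin (2008). In (3) it is evaluated at every trial variance $u$, and each value is converted into an upper confidence bound for $\sigma^2$. This one-sided approach is in the spirit of Donoho (1988).

**Proposition 1.** *Let $\log N\ge3$, and let $p(\theta)$ be the fraction of zero coordinates of $\theta$. There is a universal constant $C$ such that, for all $\theta$ and $\sigma$, with probability at least $1-C\gamma(\log N)^2$,*
$$1\le\frac{\bar\sigma^2}{\sigma^2}\le1+\frac{2\pi}{A^2(p(\theta)-2\gamma)_+^2}.$$

The constants in (3) are chosen for the asymptotic results below. We make no claim about performance at moderate $k$.

### 3.2 The Optimal Rate

Let $\check\sigma=\hat\sigma$ if $m\ge\max(1,d)$. Let $\check\sigma=\bar\sigma$ if $d\ge1$ and $m<d$. In the remaining case, where $m=0$ and $d<1$, let $\check\sigma=0$.

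**Theorem 2.** *Suppose Assumption A holds.*

*(a) Uniformly, $\check\sigma^2/\sigma^2-1=O_P\big((1+m+d)^{-1/2}\big)$.*

*(b) There is a constant $c>0$, depending only on $\lambda$ and $\bar p$, such that every sequence of estimators $\sigma_*$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta(r),\,\sigma>0}P_{\theta,\sigma}\Big(|\sigma_*^2/\sigma^2-1|\ge c(1+m+d)^{-1/2}\Big)\ge\frac15 .$$

Thus $d$ enters exactly as additional degrees of freedom would. For bounded $m$, uniform consistency is possible if and only if $r\sqrt{\log k}/k\to\infty$.

**Remark 3.** For $\Sigma=I$, $m=0$ and $1/2<p\le\bar p$, the theorem returns the known rate $1/\log k$. It shows that this rate persists for every fixed $p>0$. When $p\to0$ with $d\ge1$, the rate is slower than the lower bound of Comminges et al. (2021) by the factor $p^{-2}$.

## 4 Uniform Closeness to the Known-Variance Case

**Theorem 4.** *Suppose Assumption A holds, and let $\hat\theta_i$ be any one of the three estimators (2). The following are equivalent.*

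*(i)* $\displaystyle\frac{n\eta_{i,n}^2}{1+(n-k)+(r/k)^4(\log k)^2}\to0.$

*(ii) There are selection rules $\psi_n$ such that $E_{\theta,\sigma}\psi_n-P_{\theta,\sigma}(\hat\theta_i=0)\to0$ uniformly.*

*(iii) There are estimators $\check\theta_i$ such that $\sup_x|P_{\theta,\sigma}(\check\theta_i\le x)-P_{\theta,\sigma}(\hat\theta_i\le x)|\to0$ uniformly.*

*Under (i), one may take for $\check\theta_i$ the estimator (2) with $\check\sigma$ in place of $\sigma$. For hard-thresholding the convergence in (iii) then holds in total variation.*

The distance in (iii) is unaffected by centering and scaling. Under (i), the known-variance limit distributions in PS therefore apply to $\check\theta_i$ along all parameter sequences in $\Theta(r)$, even if $n=k$. If (i) fails, no procedure can match even the deletion probabilities. For example, with $m$ bounded and $p$ tending to a limit in $(0,1)$, the thresholds that can be handled are exactly those with $n^{1/2}\eta_{i,n}=o(\log k)$.

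**Remark 5.** For $r=0$ the equivalence holds without Assumption A, for all designs and all sequences $k$. On the full parameter space and with $n>k$, no estimator improves on condition (1). This special case is close in spirit to Dantzig (1940). Its proof uses the classical device of hiding a change of variance in a Gaussian prior (Lehmann and Stein, 1948). The difficulty for $r>0$ is that a Gaussian prior has no zeros.

## 5 The Exact Constant for Orthogonal Design

Let $\zeta=\theta_i/(\sigma\xi_{i,n}\eta_{i,n})$ be the coefficient measured in units of the threshold. For a positive sequence $v$ we use the following terms.

- An estimator $\sigma_*$ has *accuracy* $v$ if $P_{\theta,\sigma}(\sigma^2\le\sigma_*^2\le(1+v)\sigma^2)\to1$ uniformly. Equivalently, there is a confidence interval for $\sigma^2$ with endpoint ratio $1+v$ and coverage tending uniformly to one.
- A selection rule has *resolution* $v$ if its deletion probability tends to one uniformly where $|\zeta|\le1$, and to zero uniformly where $\zeta^2\ge1+v$.

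**Theorem 6.** *Suppose that $X'X$ is diagonal, $k\to\infty$, $p\to0$, $\liminf d>0$, and $m=O(d)$. Let $0<\varepsilon<1$ and put*
$$v_n=\frac{2\pi}{p^2\log k}.$$

*(a) The estimator $\bar\sigma$ has accuracy $(1+\varepsilon)v_n$. No estimator has accuracy $(1-\varepsilon)v_n$.*

*(b) Suppose also that $ev_n\to\infty$. The rule that deletes when $|Z_i|\le(e+(ev_n)^{1/2})\bar\sigma$ has resolution $(1+\varepsilon)v_n$. No rule has resolution $(1-\varepsilon)v_n$.*

Since $\bar\sigma$ does not use $r$, it attains the optimal constant adaptively.

For comparison with PS, fix $m\ge1$ and let $e\to\infty$. With known variance, the limiting deletion probability drops from one to zero at $|\zeta|=1$. With $\hat\sigma$ it is $\Pr(\chi_m^2>m\zeta^2)$ by their Theorem 11, so neither value is attained at any finite $\zeta\ne0$. If $p^2\log k\to c\in(0,\infty)$, Theorem 6 shows that the transition can be confined to
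$$1<|\zeta|\le(1+2\pi/c)^{1/2}+o(1),$$
and that the right endpoint cannot be lowered.

## 6 Nearly Singular Designs

Strong collinearity can make the zeros far more valuable.

**Proposition 7.** *Let $k\to\infty$, $n\ge k$, and $k^{2/3}\le r\le k$. There are designs with $\Lambda=O(k^{2/3})$ and estimators $\sigma_*$ such that $\sigma_*^2/\sigma^2-1=O_P(k^{1/2}/r)$ uniformly. For these designs, (ii) and (iii) of Theorem 4 hold whenever $e^2k/r^2\to0$.*

For $r\asymp k$ the zeros now supply the order of $k$ degrees of freedom instead of $\log^2k$. Hence the lower eigenvalue bound cannot be removed from Theorems 2 and 4.

## 7 Proofs

The norm $\|\cdot\|_*$ and Lemmata 10 and 11 are in the Appendix. By sufficiency, all rules and tests may be taken to be functions of $(Z,S)$. We write $\mathsf P_\sigma$ for the law of $S$.

### 7.1 Proofs for Section 3

**Proof of Proposition 1:** For standard normal $W$ we have $E\cos(\omega(x+W))=\exp(-\omega^2/2)\cos(\omega x)$. Hence
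$$EF(x+W)=f(x):=\operatorname{sinc}^2(Ax/2).$$
Here $f\ge0$, $f(0)=1$ and $\int f=2\pi/A$. It follows that $ET(\sigma^2)\ge p(\theta)$.

For $u<\sigma^2$, the quantity $EF(Z_j/\sqrt u)$ is the integral of $f$ against a normal density with variance $(\sigma^2-u)/u$. Bounding this density by its maximum gives
$$ET(u)\le\frac1A\Big(\frac{2\pi u}{\sigma^2-u}\Big)^{1/2}. \tag{4}$$

Consider the event $\mathcal E=\{\sup_u|T(u)-ET(u)|\le\gamma\}$. On $\mathcal E$, any $u<\sigma^2$ admitted in (3) satisfies $0<T(u)-\gamma\le ET(u)$. By (4) it contributes a value of at least $\sigma^2$. The same is trivially true for $u\ge\sigma^2$. If $p(\theta)>2\gamma$, then $u=\sigma^2$ is admitted and yields the asserted upper bound.

It remains to bound $P(\mathcal E^c)$. Let $\mathbb P$ be the empirical measure of $Z_1,\dots,Z_k$, and put $\mathbb D=\mathbb P-E\mathbb P$. Integration by parts gives
$$\sup_u|T(u)-ET(u)|\le\|F'\|_1\sup_z|\mathbb D((-\infty,z])|.$$
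Since $\mathcal FF(\omega)=(2\pi/A)(1-|\omega|/A)_+\exp(\omega^2/2)$, Lemma 10(a) shows that
$$\|F'\|_1\le CA^{3/2}\exp(A^2/2)=CA^{3/2}N^{1/2}\gamma^2 .$$

By Schur's inequality, every Hadamard power of $\Sigma$ has operator norm at most $\Lambda$. Expanding in Hermite polynomials therefore gives $\operatorname{Var}\sum_jf_j(Z_j)\le\Lambda\sum_j\operatorname{Var}f_j(Z_j)$ for bounded functions $f_j$. In particular, $E\mathbb D(I)^2\le E\mathbb P(I)/N$ for every interval $I$.

At level $l$, divide the line into $2^l$ intervals of equal $E\mathbb P$-mass. Summing over these intervals gives $E\max_I\mathbb D(I)^2\le1/N$. A half-line ending at a division point of level $L$ is a disjoint union of at most one interval from each of the levels $1,\dots,L$. By monotonicity between division points,
$$E\sup_z|\mathbb D((-\infty,z])|\le LN^{-1/2}+2^{-L}.$$
Take $L=\lceil\log_2N\rceil$. Markov's inequality then gives $P(\mathcal E^c)\le C\gamma(\log N)^2$. ∎

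The lower bounds rest on two lemmata. The first hides a shift while keeping an atom at zero. Matching Fourier transforms at low frequencies is a standard technique; see Cai and Jin (2010) and Kotekal and Gao (2024). What we need in addition is that the permissible shift grows like $1/q$ as the mass $q$ of the atom decreases.

**Lemma 8.** *Fix $\bar q<1$ and $\lambda>0$. There are constants $c_1,C>0$ with the following property. For $0<q\le\bar q$ and $B\ge1$ there are probability measures $H$ and $G_t$, $t\in\mathbb R$, measurable in $t$, such that*
$$G_t(\{0\})\ge q\quad\text{for }|t|\le\frac{c_1}{qB},$$
$$\|(G_t-H*\delta_t)*\phi_\lambda\|_1\le CB^{1/2}\exp(-\lambda B^2/2)\quad\text{for all }t .$$

**Proof:** Fix a real even Schwartz function $K$ with $\mathcal FK=1$ on $[-1,1]$. Choose $C_0$ such that $|K|$ and $|K'|$ are at most $C_0/(1+x^2)$. Put
$$c_1=\frac{1-\bar q}{4\pi C_0},\qquad a=\frac{c_1}q,\qquad L=\max(a,1).$$
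We claim that
$$q|K(x)-K(x-t)|\le(1-q)h_L(x-t)\qquad\text{for }|t|\le a. \tag{5}$$
Note that $(1+x^2)^{-1}\le\pi Lh_L(x)$, and that $h_L(x)\le3h_L(x-s)$ for $|s|\le L$. If $a\ge1$, the triangle inequality bounds $|K(x)-K(x-t)|$ by $4\pi C_0a\,h_L(x-t)$. If $a<1$, the mean value theorem bounds it by $3\pi C_0a\,h_1(x-t)$. Since $4\pi C_0aq=1-\bar q$, this proves (5).

Now let $K_B(x)=BK(Bx)$ and
$$D=\delta_0-K_B\,dx,\qquad H=q\delta_0+(1-q)h_{L/B}\,dx .$$
For $|t|>a/B$ put $G_t=H*\delta_t$. For $|t|\le a/B$ put
$$G_t=H*\delta_t+q(D-D*\delta_t)=q\delta_0+\big[(1-q)h_{L/B}(x-t)-qK_B(x)+qK_B(x-t)\big]dx .$$
The bracket is nonnegative by (5), rescaled, and the total mass is one.

The transform $\mathcal FD(\omega)=1-\mathcal FK(\omega/B)$ vanishes on $[-B,B]$. It and its derivative are bounded uniformly in $B\ge1$. Lemma 10 now gives the $L_1$-bound. ∎

The second lemma uses these measures to make the other coordinates uninformative. Let $b$ be the $i$-th column of $\Sigma$ with its $i$-th entry removed.

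**Lemma 9.** *Suppose Assumption A holds and $d\ge1$. There is $c_2\in(0,1]$, depending only on $\lambda$ and $\bar p$, with the following property. Let $0<v\le c_2d^{-1/2}$ and $x_n\in\mathbb R$, and put $U=Z_{-i}-b(Z_i-x_n)$. There is a distribution $Q$ such that, whenever $\sigma^2\in\{1,1+v\}$ and $|\mu_i-x_n|\le2$, some prior for $\mu_{-i}$ satisfies:*

*(a) $\theta\in\Theta(r)$ with probability $1-o(1)$;*

*(b) the law of $(Z_i,S,U)$ is within $o(1)$ of $N(\mu_i,\sigma^2)\otimes\mathsf P_\sigma\otimes Q$ in total variation.*

*The $o(1)$ terms are uniform over these choices.*

**Proof:** Let $\Gamma=\Sigma_{-i,-i}-bb'$. Its eigenvalues lie in $[\lambda,\Lambda]$ and its trace is at most $k$. We have
$$U=\mu_{-i}-b(\mu_i-x_n)+\sigma V,$$
where $V\sim N(0,\Gamma)$ is independent of $(Z_i,S)$.

Apply Lemma 8 with $\bar q=\bar p^{1/2}$, $q=p/\bar q$ and $B^2=4\lambda^{-1}\log k$. Draw an independent $V^*\sim N(0,\Gamma)$ and put
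$$t=b(\mu_i-x_n)+(1+v-\sigma^2)^{1/2}V^* .$$
Given $t$, draw the $\mu_j$, $j\ne i$, independently from $G_{t_j}$. This defines the prior, and under it $U$ is independent of $(Z_i,S)$.

Since $\sigma\ge1$, the vector $\sigma V$ has an independent $N(0,\lambda I)$ summand. Replacing every $G_{t_j}$ by $H*\delta_{t_j}$ therefore changes the law of $U$ by $O(k\cdot B^{1/2}k^{-2})=o(1)$ in total variation. After the replacement, $U$ has the law
$$Q=H^{\otimes(k-1)}*N(0,(1+v)\Gamma),$$
which does not depend on $(\mu_i,\sigma)$. This proves (b).

For (a), note that $\|b\|^2\le(\Sigma^2)_{ii}\le\Lambda$. Also, $\|V^*\|^2$ has mean at most $k$ and variance at most $2\Lambda k=o(k^2)$. Hence $\|t\|^2\le8\Lambda+4vk$ with probability $1-o(1)$.

Put $t_0=c_1/(qB)$, so that $t_0^2=c_1^2\lambda\bar p/(4\sqrt d)$. On the event just described, the number of $j$ with $|t_j|>t_0$ is at most
$$\frac{8\Lambda+4vk}{t_0^2}\le O(k^{1-\kappa}\log k)+\frac{16c_2}{c_1^2\lambda\bar p}\,k .$$
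Fix $\varepsilon>0$ with $1-\varepsilon>\bar q$. If $c_2$ is small enough, then for large $k$ at least $(1-\varepsilon)k$ indices satisfy $|t_j|\le t_0$. Each of them gives $\mu_j=0$ independently with probability at least $q$. Since $(1-\varepsilon)kq=r(1-\varepsilon)/\bar q$ and $r\to\infty$, Chebyshev's inequality proves (a). ∎

In lower bounds under Assumption A we may always assume $d\ge1$. Indeed, where $d<1$ we can increase $r$ to $\lceil k/\sqrt{\log k}\rceil$. For large $k$ this respects $p\le\bar p$, shrinks $\Theta(r)$, and multiplies $1+m+d$ by at most $3$.

**Proof of Theorem 2:** (a) If $\check\sigma=\hat\sigma$, the error is $O_P(m^{-1/2})$ and $1+m+d\le3m$. If $\check\sigma=0$, the error is one and $1+m+d<2$.

If $\check\sigma=\bar\sigma$, then $p\ge(\log k)^{-1/2}$ and $N\ge k^\kappa$. Thus $\gamma=o(p)$, and $A^2\ge(\kappa/2)\log k$ eventually. By Proposition 1 the error is $O(d^{-1/2})$ with probability tending to one, and $1+m+d\le3d$.

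(b) Assume $d\ge1$. Apply Lemma 9 with $x_n=\mu_i=0$ and $v=c_2(1+m+d)^{-1/2}$. By Lemma 11, every test between the two resulting mixtures has error probabilities summing to at least $\frac12\exp(-1/8)-o(1)$, which eventually exceeds $0.44$.

Since $v\le1$, the events $|\sigma_*^2-1|<v/3$ and $|\sigma_*^2/(1+v)-1|<v/3$ are disjoint. Hence at least one of them fails with probability at least $0.22$ under its own mixture. Lemma 9(a) completes the proof. ∎

### 7.2 Proofs for Section 4

**Proof of Theorem 4:** *(i) implies (iii).* By Theorem 2(a), $e|\check\sigma/\sigma-1|\to0$ in probability, uniformly.

The set $\{z:g_c(z)\le x\}$ is a half-line with some endpoint $z_c(x)$. For the three estimators, this endpoint equals
$$\max(x,c),\qquad x+c,\qquad x/2+(x^2/4+c^2)^{1/2}\qquad\text{if }x\ge0,$$
$$\min(x,-c),\qquad x-c,\qquad x/2-(x^2/4+c^2)^{1/2}\qquad\text{if }x<0 .$$
In every case it is Lipschitz in $c$ with constant one.

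On the event $e|\check\sigma-\sigma|\le\varepsilon\sigma$, the indicators of $g_{e\check\sigma}(Z_i)\le x$ and $g_{e\sigma}(Z_i)\le x$ can therefore differ only if $|Z_i-z_{e\sigma}(x)|\le\varepsilon\sigma$. This has probability at most $\varepsilon$, which proves (iii). On the same event, the two hard-thresholding estimators differ only if $\big||Z_i|-e\sigma\big|\le\varepsilon\sigma$. This has probability at most $2\varepsilon$, which gives convergence in total variation.

*(iii) implies (ii).* Delete when $\check\theta_i=0$. The jumps of two distribution functions at zero differ by at most twice their supremum distance.

*(ii) implies (i).* Suppose (ii) holds and (i) fails. Assume $d\ge1$ and pass to a subsequence along which
$$e\ge a(1+m+d)^{1/2}\qquad\text{for some fixed }a\in(0,1].$$
Put $\rho=ac_2/4$, $\sigma_1=1+\rho/e$ and $v=\sigma_1^2-1$. Then $\sigma_1\le5/4$ and $v\le c_2(1+m+d)^{-1/2}$.

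Apply Lemma 9 with $x_n=e$, $\sigma\in\{1,\sigma_1\}$ and $\mu_i=\sigma\nu$, where $\nu\in\{e-1,e,e+1\}$. All these choices satisfy $|\mu_i-e|\le2$. Regard $\psi_n$ as a function of $(Z_i,S,U)$ and define
$$\Psi_\sigma(x)=\iint\psi_n(x,s,u)\,\mathsf P_\sigma(ds)\,Q(du).$$
Averaging (ii) over the priors shows that, for all six choices of $(\sigma,\nu)$,
$$\int\big[\mathbf 1(|y|\le e)-\Psi_\sigma(\sigma y)\big]\phi(y-\nu)\,dy\to0. \tag{6}$$

Consider the function
$$w(y)=\phi(y-e)\Big(1-\frac{\cosh y}{\cosh e}\Big)=\phi(y-e)-\frac{\exp(\frac12+e)\,\phi(y-e-1)+\exp(\frac12-e)\,\phi(y-e+1)}{2\cosh e}.$$
It is a linear combination of the three densities in (6), and its absolute coefficients sum to $1+\exp(1/2)$. It is positive for $|y|<e$ and negative for $|y|>e$. Since $0\le\Psi_\sigma\le1$, it follows from (6) that
$$\int|w(y)|\,\big|\mathbf 1(|y|\le e)-\Psi_\sigma(\sigma y)\big|\,dy\to0. \tag{7}$$

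On the set $\rho/4\le|y-e|\le\rho$, the function $|w|$ is bounded below by a positive constant depending only on $a$ and $\rho$. This is because $(\log\cosh)'\ge\tanh(3a/4)$ on $[e-\rho,e+\rho]$.

Let $J=[e+\rho/3,\,e+2\rho/3]$. For $x\in J$, both $x-e$ and $e-x/\sigma_1$ lie in $[\rho/4,\rho]$. Applying (7) with $\sigma=1$ and with $\sigma=\sigma_1$ therefore gives
$$\int_J\big[\Psi_1(x)+1-\Psi_{\sigma_1}(x)\big]dx\to0 .$$
For fixed $x$, however, the integrand is the sum of the error probabilities of a test between $\mathsf P_1$ and $\mathsf P_{\sigma_1}$. As $mv^2\le1$, Lemma 11 bounds it below by $2/5$. The length of $J$ is fixed, so we have a contradiction. ∎

**Proof of Remark 5:** For $r=0$ the estimator $\check\sigma$ does not involve $\bar\sigma$, so the sufficiency proof needs no assumption on the design. For necessity, take $\mu_{-i}=t$ in the proof of Lemma 9. Its conclusions then hold exactly, for every $v>0$, with $Q=N(0,(1+v)\Gamma)$. The argument above applies with $d=0$ and $c_2=1$. ∎

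### 7.3 Proofs for Section 5

**Proof of Theorem 6:** Here $\Sigma=I$, and $v_n=2\pi d^{-1/2}$ is bounded.

*Attainment.* We have $N=k$, $A^2\sim\log k$ and $\gamma=o(p)$. The first claim in (a) thus follows from Proposition 1.

For (b), put $a_n=(ev_n)^{1/2}$, so that $a_n\to\infty$ and $a_n=o(ev_n)$. If $|\zeta|\le1$, then $|Z_i|/\sigma\le e+O_P(1)$. Since $\bar\sigma\ge\sigma$ with probability tending to one, so does deletion occur. If $\zeta^2\ge1+(1+\varepsilon)v_n$, apply (a) with $\varepsilon/2$. With probability tending to one,
$$\frac{|Z_i|-(e+a_n)\bar\sigma}\sigma\ge e\sqrt{1+(1+\varepsilon)v_n}-(e+a_n)\sqrt{1+(1+\varepsilon/2)v_n}-O_P(1).$$
The right-hand side tends to infinity in probability, so the variable is retained. All these statements are uniform.

*Two priors.* Choose $\alpha\in(0,1/4)$ with $(1-2\alpha)^2(1+\alpha)^{-4}>1-\varepsilon$. Put
$$q=(1+\alpha)p,\qquad\Omega=(1+\alpha)\sqrt{\log k},\qquad\Delta=\frac{2\pi}\Omega,\qquad\tau=\frac{(1-2\alpha)\sqrt{2\pi}}{q\Omega},\qquad v=\tau^2 .$$
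Then $(1-\varepsilon)v_n<v\le v_n$ and
$$q/\Delta=(1-2\alpha)\phi(0)/\tau. \tag{8}$$

Let $G_1=(1-\alpha)\delta_0+\alpha h_\tau\,dx$. The density of $H=G_1*\phi_v$ is $\tau^{-1}f(x/\tau)$, where $f=(1-\alpha)\phi+\alpha\,h_1*\phi$. The function $f$ exceeds $(1-2\alpha)\phi(0)$ near zero, and it is everywhere at least a positive multiple of $(1+y^2)^{-1}$. Hence, for some large $M=M(\alpha)$,
$$f(y)\ge(1-2\alpha)\phi(0)\operatorname{sinc}^2(My/2)\qquad\text{for all }y. \tag{9}$$

With $\beta=M/\tau$ and $g(x)=\operatorname{sinc}^2(\beta x/2)$, define
$$D=q\sum_{l\in\mathbb Z}g(l\Delta)\,\delta_{l\Delta}-\frac q\Delta\,g(x)\,dx,\qquad G_0=H+D .$$
By (8) and (9), $G_0$ is nonnegative. It has an atom of mass $q$ at zero.

We have $\mathcal Fg(\omega)=(2\pi/\beta)(1-|\omega|/\beta)_+$, and Poisson summation gives
$$\mathcal FD(\omega)=\frac q\Delta\sum_{l\ne0}\mathcal Fg(\omega-l\Omega).$$
Since $\beta/\Omega=O(q)\to0$, the summands eventually have disjoint supports, and $\mathcal FD$ vanishes on $[-B,B]$ for $B=\Omega-\beta$. In particular, $G_0$ is a probability measure. Moreover, $B^2\ge(1+\alpha)\log k$ eventually. By (8), $|\mathcal FD|=O(1)$ and $|(\mathcal FD)'|=O(\tau)=O(1)$.

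*Indistinguishability.* Let $f_0=G_0*\phi$ and $f_1=G_1*\phi_{1+v}$, so that $f_0-f_1=D*\phi$. Since $\tau$ is bounded, the Cauchy component of $G_1$ gives $f_1(x)\ge c\tau/(1+x^2)$ for some $c>0$. Also, $\tau^{-1}=O(\sqrt{\log k})$. Lemma 10(b) yields
$$\int\frac{(f_0-f_1)^2}{f_1}\le\frac{\|D*\phi\|_*^2}{c\tau}=O(k^{-1-\alpha}\log k)=o(1/k).$$
Consequently the $(k-1)$-fold products of $f_0$ and $f_1$ are within $o(1)$ in total variation.

Now compare two hypotheses, both with $\mu_i=e\sqrt{1+v}$:

- $\sigma^2=1$, with the other $\mu_j$ drawn independently from $G_0$;
- $\sigma^2=1+v$, with the other $\mu_j$ drawn independently from $G_1$.

Both $G_0$ and $G_1$ eventually have mass at least $(1+\alpha)p$ at zero, and $r\to\infty$. Hence $\theta\in\Theta(r)$ with probability tending to one under either hypothesis. Furthermore, $(m+1)v^2=O(1)$. By Lemma 11 applied to $(Z_i,S)$, the sum of the error probabilities of any test between the two hypotheses stays bounded away from zero.

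An estimator with accuracy $(1-\varepsilon)v_n$ would give a consistent test, by checking whether $\sigma_*^2\ge1+v$. A rule with resolution $(1-\varepsilon)v_n$ would also give one, because $\zeta^2=1+v$ under the first hypothesis and $\zeta=1$ under the second. Neither can exist. ∎

### 7.4 Proofs for Section 6

**Proof of Proposition 7:** Let $\ell=2s+1$ be the largest odd integer not exceeding $r^2/(2k)$. Let $R$ be the $k\times\ell$ matrix with rows
$$a_j'=\ell^{-1/2}\Big(1,\ \big(\sqrt2\cos(2\pi jl/k),\ \sqrt2\sin(2\pi jl/k)\big)_{l=1}^s\Big).$$
The rows have unit length and $R'R=(k/\ell)I$. Any $\ell$ rows are linearly independent, since a nonzero trigonometric polynomial of degree $s$ has at most $2s$ zeros in a period.

Choose $X$ with
$$(X'X/n)^{-1}=\Sigma=(1-\varepsilon^2)RR'+\varepsilon^2I,$$
where $0<\varepsilon\le1/k$ is fixed below. Then $\Lambda\le k/\ell=O(k^{2/3})$.

Call $y\in\mathbb R^\ell$ *feasible* if $|Z_j-a_j'y|\le\varepsilon^{1/2}\|y\|$ for at least $r$ indices $j$. Let $\sigma_*^2$ be the infimum of $\|y\|^2/\ell$ over feasible $y$, and zero if there is none.

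By scale equivariance we may take $\sigma=1$. Write $Z=\mu+Ry_0+\varepsilon W$, with independent $y_0\sim N(0,(1-\varepsilon^2)I_\ell)$ and $W\sim N(0,I_k)$. With probability tending to one,
$$\varepsilon\max_j|W_j|\le\varepsilon^{1/2}\|y_0\|\qquad\text{and}\qquad\|y_0\|^2\le2\ell .$$
On this event $y_0$ is feasible. Moreover, for every feasible $y$ with $\|y\|\le\|y_0\|$, the difference $y-y_0$ belongs to the nonrandom set
$$\mathcal U=\{u:\ |\mu_j-a_j'u|\le2(2\ell\varepsilon)^{1/2}\text{ for at least }r\text{ indices }j\}.$$

Fix $\varepsilon$ so small that any two elements of $\mathcal U$ sharing $\ell$ such indices are within distance one. By linear independence of the rows, this choice depends only on $k$ and $\ell$.

Suppose $u_1,\dots,u_L\in\mathcal U$ have mutual distances greater than one, and select $r$ such indices for each. Any two of the index sets share fewer than $\ell$ elements. The counting argument of Johnson (1962), that is, Cauchy–Schwarz applied to the number of sets containing each index, gives
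$$(Lr)^2/k\le Lr+L^2\ell .$$
Hence $L\le2k/r$. Take a maximal family of this kind, so that $\mathcal U$ is covered by the closed unit balls around its members.

For $u_l\ne0$ we have $\|y_0+u_l\|^2\ge\|y_0\|^2-(y_0'u_l/\|u_l\|)^2$. The maximum over $l$ of the last square is $O_P(\log k)$. Therefore, with probability tending to one,
$$\|y_0\|^2-O_P(\log k)-2\|y_0\|\le\ell\sigma_*^2\le\|y_0\|^2 .$$
Since $\ell\asymp r^2/k\ge k^{1/3}$, this gives $\sigma_*^2=1+O_P(\ell^{-1/2})$ uniformly. The final assertion follows as in the first two steps of the proof of Theorem 4. ∎

## A Appendix

Write $\|f\|_*^2=\int(1+x^2)f(x)^2\,dx$.

**Lemma 10.** *(a) If $\mathcal Ff$ is absolutely continuous, and it and its derivative are square integrable, then*
$$\|f\|_1^2\le\pi\|f\|_*^2=\frac12\int\big(|\mathcal Ff|^2+|(\mathcal Ff)'|^2\big).$$

*(b) Let $D$ be a finite signed measure whose transform is Lipschitz, vanishes on $[-B,B]$ for some $B\ge1$, and satisfies $|\mathcal FD|+|(\mathcal FD)'|\le M$ almost everywhere. Then*
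$$\|D*\phi_\lambda\|_*^2\le C_\lambda M^2B\exp(-\lambda B^2).$$

**Proof.** Part (a) follows from the Cauchy–Schwarz inequality and Plancherel's theorem. For $f=D*\phi_\lambda$, the integrand in (a) vanishes on $[-B,B]$. Elsewhere it is at most $C_\lambda M^2\omega^2\exp(-\lambda\omega^2)$. Integration gives (b). ∎

**Lemma 11.** *Consider $l\ge0$ independent normal observations with given means and common variance either $1$ or $1+v$. The error probabilities of any test between these alternatives sum to at least $\frac12\exp(-lv^2/8)$. This applies to tests based on $S$ with $l=m$, and to tests based on $(Z_i,S)$, for fixed $\mu_i$, with $l=m+1$.*

**Proof.** The Hellinger affinity of the two distributions is
$$\Big(1+\frac{v^2}{4(1+v)}\Big)^{-l/4}\ge\exp(-lv^2/16).$$
By the Cauchy–Schwarz inequality, the integral of the minimum of two densities is at least half their squared affinity. That integral is the smallest possible sum of error probabilities. ∎
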